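# Adversarial Training of Neural Nets with a Kink Converges at Polynomial Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training of wide neural networks routinely reaches small robust training loss. For worst-case data, the best guarantee known to us is that of Zhang et al. (2020). It needs width $\mathrm{poly}(d,(n/\epsilon)^{1/\gamma})$ to reach loss $\epsilon$ on $n$ points in $\mathbb R^d$, where $\gamma$ measures the gap between the Euclidean perturbation balls. They asked whether the dependence on $1/\gamma$ can be made polynomial, and whether the result extends to deeper networks.

We address both questions using the observation of Panigrahi, Shetty and Goyal (2020) that a kink in the activation makes high Hadamard powers of a Gram matrix available at polynomial cost. The answer depends on the loss:

- For classification losses, such as hinge and logistic, width and time $\mathrm{poly}(n,d,1/\gamma,1/\epsilon)$ suffice. Only points with different labels need to be separated. This holds for two-layer networks with ReLU, LReLU, SELU or ELU, and for ReLU networks of any fixed depth.
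- For regression losses, the cost is a polynomial times $(1/\epsilon)^{O(1/\sqrt\tau)}$, where $\tau$ is the relative gap between the balls. This exponent is optimal for every feature map chosen before the data.

## 1 Introduction

Adversarial training (Madry et al., 2018) alternates between perturbing the training points and taking a gradient step on the perturbed points. Without perturbations, the analysis for wide networks is well understood. If the $n$ points are $\delta$-separated, ReLU networks of width $\mathrm{poly}(n,1/\delta)$ fit them in polynomial time (Allen-Zhu et al., 2019; see also Du et al., 2019). With perturbations of radius $\rho$, the network has to fit $n$ balls, which may almost touch. We ask whether polynomial width is still enough.

**Theoretical analysis of adversarial training.** Gao et al. (2019) showed that adversarial training competes with the best network near the initialization. It then remains to show that some network near the initialization is robust, and their bound for this is exponential in $d$. Zhang et al. (2020) replaced it by a bound exponential in $1/\gamma$, where $\gamma=\delta(\delta-2\rho)$. That bound is exponential in $1/\delta^2$ even for $\rho=0$. Later analyses assume more about the data, such as linear separability (Mianjy and Arora, 2023), or give bounds in terms of the norm of a robust reference predictor (Li and Telgarsky, 2023). Bounding such a norm is our main task.

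**Robust memorization.** Small deep networks that classify separated balls can be built by hand (Li et al., 2022; Egosi et al., 2025). These constructions do not concern gradient training. Dirksen et al. (2022) show that two random ReLU layers make separated classes linearly separable, at a width governed by a covering of the classes.

**Our results in brief.**

- *Classification is polynomial up to the critical radius.* If the two classes are at distance $\delta$, no classifier is robust for $\rho\ge\delta/2$. For every $\rho<\delta/2$, adversarial training succeeds at a cost polynomial in $1/\gamma$ and the other parameters. Balls with the same label may overlap arbitrarily.
- *Regression is exponential only in the relative gap* $\tau=1-2\rho/\delta$. We improve $(n/\epsilon)^{O(1/(\delta^2\tau))}$ to $(n/\delta)^{O(1)}\epsilon^{-O(1/\sqrt\tau)}$. In the kernel regime, two points already force the last factor.

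The exponents of our polynomials are large, and we have not optimized them. The lower bound does not rule out training that leaves the kernel regime.

## 2 Preliminaries

Write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the unit ball of $\mathbb R^d$. The letter $C$ denotes constants that depend only on the activation and the depth, and may change between occurrences. Logarithms are natural, and $\epsilon,\kappa\in(0,1/2]$.

The data are $(x_i,y_i)\in\mathbb B\times[-1,1]$ for $i\in[n]$, with $n\ge2$. The perturbation sets are $B_i=\{x\in\mathbb B:|x-x_i|\le\rho\}$. For $\delta\in(2\rho,2]$ put
$$\tau=1-2\rho/\delta,\qquad \gamma=\min\{1,\delta(\delta-2\rho)\}.$$
The loss $\ell(z,y)$ is nonnegative, and convex and 1-Lipschitz in $z$. We work under one of two assumptions.

**Assumption 1 (classification).** The labels are $\pm1$, and $|x_i-x_j|\ge\delta$ whenever $y_i\ne y_j$. For all $t\ge1$, $\ell(z,y)\le1/t$ whenever $yz\ge t$.

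**Assumption 2 (regression).** $|x_i-x_j|\ge\delta$ for all $i\ne j$, and $\ell(y,y)=0$.

The hinge and logistic losses satisfy Assumption 1.

A continuous activation $\phi$ has a *kink of order* $r\ge1$ if:

- it is affine on $[0,\infty)$;
- on $(-\infty,0]$ it is $C^{r+1}$, its derivatives of orders $1,\dots,r+1$ are bounded, and $\phi''$ is integrable;
- its one-sided derivatives at $0$ agree for orders below $r$ and differ at order $r$.

This is a version of the condition $\mathbf J_r$ of Panigrahi et al. It holds with $r=1$ for ReLU, LReLU and SELU, and with $r=2$ for ELU. We take $\phi'(0)$ to be the right derivative.

With $\tilde x=(x,1)$, the two-layer network is
$$F(x)=\frac sm\sum_{k=1}^m a_k\,\phi(\langle\theta_k,\tilde x\rangle),\qquad s=m^{1/6}.\tag{1}$$
The $a_k$ are independent random signs and are not trained. The $\theta_k=(w_k,b_k)$ start at independent standard Gaussian vectors $\theta^0_k$. For ReLU this is the scaling of Zhang et al., by homogeneity. We use the coordinates $v=(s/\sqrt m)(\theta-\theta^0)$ and write $F(x;v)$.

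At step $t$, an adversary who sees everything picks $x_{i,t}\in B_i$. Starting from $v_0=0$, we set
$$v_{t+1}=v_t-\eta\nabla\mathcal L_t(v_t),\qquad \mathcal L_t(v)=\frac1n\sum_i\ell(F(x_{i,t};v),y_i).$$
For the worst-case adversary, $\mathcal L_t(v_t)$ is the robust training loss.

Finally, for $c\in L^2(\mathcal N(0,I_{d+1}))$ define the *tangent function*
$$f_c(x)=\mathbb E_\theta\big[c(\theta)\,\phi'(\langle\theta,\tilde x\rangle)\big].$$

## 3 Review of Relevant Prior Work

The following summarizes the result we improve. None of our proofs relies on it.

**Theorem 3.1 (Zhang et al., 2020).** *Let $\phi$ be ReLU, let all inputs lie on the sphere $\{|x|=1,\ x_d=1/2\}$, and let Assumption 2 hold. At width $\mathrm{poly}(d,(n/\epsilon)^{1/\gamma})$, adversarial training reaches loss $\epsilon$ within $\mathrm{poly}((n/\epsilon)^{1/\gamma})$ steps with high probability.*

Their robust predictor is $\sum_iy_iP(\langle x_i,x\rangle)$, where the polynomial $P$ approximates a step. The exponential comes from the coefficients of $P$.

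For ordinary training on unit vectors, Panigrahi et al. use the inequality
$$\mathbf G^\infty\succeq\bar c_k^{\,2}(\phi')\,(\mathbf X^T\mathbf X)^{\odot(k+1)}\tag{2}$$
(cf. Oymak and Soltanolkotabi, 2020). Here $\mathbf G^\infty$ is the tangent Gram matrix and $\bar c_k(\phi')$ is the $k$-th Hermite coefficient of $\phi'$. On separated data, a high Hadamard power is close to the identity. For ReLU, $\bar c_k$ decays only polynomially along odd $k$, so a polynomially large $k$ is affordable. For tanh it decays like $e^{-\Omega(\sqrt k)}$.

We apply this principle on the whole domain. The narrow Gaussian kernel $e^{-\lambda|x-x'|^2}$ is the $\lambda$-th Hadamard power of a fixed kernel. Lemma A.3, our counterpart of (2), shows that a kink gives access to it at cost $\mathrm{poly}(\lambda)$.

## 4 Main Results

### 4.1 Classification

**Theorem 4.1.** *Let $\phi$ have a kink and let Assumption 1 hold. There is $c$ with $\|c\|_2\le(n/\gamma)^C$ such that $y_if_c(x)\ge1$ for all $i$ and all $x\in B_i$.*

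The bound does not depend on $d$. It gives the following training guarantee.

**Theorem 4.2.** *In the setting of Theorem 4.1, let $m\ge(nd/(\gamma\epsilon\kappa))^C$. There are $\eta=\Theta(\epsilon)$ and $T\le(n/(\gamma\epsilon\kappa))^C$ such that, with probability at least $1-\kappa$ over the initialization of (1), for every adversary,*
$$\frac1T\sum_{t<T}\mathcal L_t(v_t)\le\epsilon.\tag{3}$$

For example, take the hinge or logistic loss, the worst-case adversary and $\epsilon=1/(2n)$. Then some iterate classifies every point of every $B_i$ correctly.

Next consider the ReLU network with $L\ge1$ hidden layers of width $m$:
$$g^0=\tilde x/\sqrt2,\qquad z^l=W^lg^{l-1},\qquad g^l=\sqrt{2/m}\,\phi(z^l),\qquad F=\langle a,g^L\rangle.\tag{4}$$
All weights start as independent standard Gaussians and all are trained. Here $v$ is their displacement.

**Theorem 4.3.** *Fix $L$, let Assumption 1 hold, and let $m\ge(nd/(\gamma\epsilon\kappa))^C$. The conclusion of Theorem 4.2 holds for (4), with $T\le(nd/(\gamma\epsilon))^C\log m$.*

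### 4.2 Regression

**Positive result.**

**Theorem 4.4.** *Let $\phi$ have a kink, let Assumption 2 hold, and put $R=(n/\delta)^C\epsilon^{-C/\sqrt\tau}$. There is $c$ with $\|c\|_2\le R$ and $|f_c-y_i|\le\epsilon$ on every $B_i$. If $m\ge(dR/\kappa)^C$, the conclusion of Theorem 4.2 holds with $T\le(R/\kappa)^C$.*

In particular, everything is polynomial when $\rho\le0.49\,\delta$.

**Negative result.**

**Theorem 4.5.** *Let $\tau\le1/324$, $\epsilon\le1/36$ and $d\ge\tau^{-3/2}\log(1/\epsilon)$. Let $\Psi$ be any map from $\mathbb B$ into the unit ball of a real Hilbert space. There is a unit vector $e$ such that, for the two points $\pm\frac\delta2e$ with labels $\pm1$, every $w$ with $|\langle w,\Psi(x)\rangle-y_i|\le\epsilon$ on both sets $B_i$ satisfies*
$$\|w\|>R_0:=\epsilon^{-1/(144\sqrt\tau)}.$$

Corollary F.1 gives the consequence for network (1).

## 5 Extensions

**The setting of Zhang et al.** They freeze the biases, and the last coordinate of every input is $1/2$. The comparator in Appendix C moves only biases. Moving the last weight by twice as much has the same effect on their domain, so Theorems 4.2 and 4.4 hold in their model.

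Theorem 4.5 also transfers. Lifting a tangent ball of radius $\delta$ to their sphere stretches distances by a factor between $1$ and $1+O(\delta^2)$. If $\delta^2$ is a small multiple of $\tau$, we may apply the theorem, with $2\tau$ in place of $\tau$, to the pulled-back feature map. This gives the lower bound $\epsilon^{-\Omega(\gamma^{-1/4})}$ on their domain.

**Smooth activations.** Let $\zeta$ be a unit eigenvector for the least eigenvalue $\lambda_{\min}$ of a Gram matrix, and take labels $\operatorname{sgn}\zeta_i$. Any $w$ with margin 1 satisfies $1\le\sum_i|\zeta_i|\le\|w\|\sqrt{\lambda_{\min}}$. For bias-free tanh networks and $n$ points on a circle, Panigrahi et al. show that $\lambda_{\min}\le e^{-\Omega(n^{1/4})}$ with high probability. So those features admit no polynomial margin bound, even at $\rho=0$.

**Other norms.** Theorem 4.1 has no analogue for $\ell_\infty$ perturbations, by the usual parity argument (cf. Kamath et al., 2020). For $S\subset[d]$ of size $k$, take the $n=2^k$ points of $d^{-1/2}(\{\pm1\}^S\times\{0\}^{S^c})$, labeled by parity. Use the radius $1/(2\sqrt d)$, a quarter of their separation. Every point $z/(2\sqrt d)$ with $z\in\{\pm1\}^d$ must then get the label $\prod_{j\in S}z_j$. For a feature map of norm at most 1, margin 1 forces $\|w\|\,\|\hat\Psi(S)\|\ge1$. By Parseval's identity, some $S$ requires $\|w\|^2\ge\binom dk$.

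## 6 Proof Sketch

**Classification.** A soft nearest-neighbor rule, with Gaussians centered at the data, needs $\lambda\approx(\log n)/\gamma$. The kink makes this bandwidth affordable. However, such Gaussians are exponentially small at the edge of a ball, and so is the margin.

We therefore center the Gaussians at midpoints of oppositely labeled pairs. By the parallelogram law, a point on which the rule is ambiguous to within $h$ lies within $O(\sqrt h)$ of such a midpoint. A Gaussian with $\lambda=(\log n)/h$ is only polynomially small there. This gives one classifier for each dyadic $h$. It has polynomial margin at its own scale, but may err closer to the midpoints.

Letting each finer scale outweigh the coarser ones would cost $\mathrm{poly}(n)$ per scale. Instead we switch each classifier off where it may err. This requires a cutoff of polynomial norm that nearly vanishes on a union of overlapping balls. We build one from Voronoi cells smoothed by Gaussian noise. The smoothing is that of Cohen et al. (2019), and the gluing across scales is in the spirit of Whitney's extension and of Lee and Naor (2005).

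**Regression.** When all points are separated, at most two balls are close to any point. Two nearly touching balls are separated with margin $\Omega(\sqrt\tau)$ by a function of constant norm, and a polynomial step amplifies this. Conversely, on a sphere of radius about $\delta\sqrt\tau$ around the midpoint, the two balls cut out a halfspace problem with margin about $\sqrt\tau$. A maximum principle bounds the norm needed to fit it.

**Training.** Given a robust tangent function, we use the online gradient descent argument of Gao et al. (2019), Ji and Telgarsky (2020) and Zhang et al. (2020).

## 7 Conclusion

For the kinked activations in common use, adversarial training against Euclidean perturbations has polynomial cost whenever robust classification is possible with an inverse-polynomial gap. For regression in the kernel regime, the extra cost is $\epsilon^{-\Theta(1/\sqrt\tau)}$. It remains open to find the best exponents, to allow growing depth, and to decide whether feature learning avoids the regression barrier.

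## A Narrow Gaussians from a Kink

For $\lambda\ge0$ let $k_\lambda(x,x')=e^{-\lambda|x-x'|^2}$, with reproducing kernel Hilbert space $\mathcal H_\lambda$ and norm $\|\cdot\|_\lambda$.

**Fact A.1 (see Aronszajn, 1950).** Let $\Psi$ be any feature map with $\langle\Psi(x),\Psi(x')\rangle=k_\lambda(x,x')$. Then $\|f\|_\lambda$ is the least $\|w\|$ with $f=\langle w,\Psi(\cdot)\rangle$. Consequently,
$$\sup|f|\le\|f\|_\lambda,\qquad\|fg\|_{\lambda+\mu}\le\|f\|_\lambda\|g\|_\mu,\qquad\|k_\lambda(\cdot,z)\|_\lambda=1.$$
For $\lambda>0$, the feature map $k_\lambda(x,z)\bigoplus_j\sqrt{(2\lambda)^j/j!}\,(x-z)^{\otimes j}$ also gives
$$\|\langle u,\cdot-z\rangle k_\lambda(\cdot,z)\|_\lambda\le|u|/\sqrt{2\lambda}.\tag{5}$$

We say that $f$ has *size* $(M,\Lambda)$ if it is a finite sum of functions $f_j\in\mathcal H_{\lambda_j}$ with $\lambda_j\le\Lambda$ and $\sum_j\|f_j\|_{\lambda_j}\le M$. A product of functions of sizes $(M,\Lambda)$ and $(M',\Lambda')$ has size $(MM',\Lambda+\Lambda')$.

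**Lemma A.2.** *Let $\phi$ have a kink of order $r$, and let $B\ge1$, $\omega\ge0$, $\vartheta\in\mathbb R$. There is $q$ supported in $[-B-1,B+1]$ with $|q|\le C(1+\omega)^re^{CB}$ and*
$$\int q(u)\,\phi'(t-u)\,du=\cos(\omega t+\vartheta)\qquad\text{for }|t|\le B.$$

*Proof.* Fix a smooth $\chi$ equal to 1 on $(-\infty,0]$ and to 0 on $[1/2,\infty)$. Put $h(t)=\chi(t-B)\cos(\omega t+\vartheta)$.

Let $\psi=\phi'-\phi'(0)$ on $(-\infty,0)$, extended to $0$ by its left limit. Then $\psi\in C^r$, $\psi^{(j)}(0)=0$ for $j<r-1$, and $J:=\psi^{(r-1)}(0)\ne0$. For $q$ continuous on $[-B,B+1]$, let $I(t)=\int_t^{B+1}\psi(t-u)q(u)\,du$. The derivatives of $I$ of order below $r$ vanish at $B+1$, and
$$I^{(r)}(t)=-Jq(t)+\int_t^{B+1}\psi^{(r)}(t-u)\,q(u)\,du.$$
So $I^{(r)}=h^{(r)}$ is a Volterra equation of the second kind with a bounded continuous kernel. Its Neumann series gives a continuous solution with $|q|\le Ce^{CB}\sup|h^{(r)}|$. For this solution, $I=h$ on $[-B,B+1]$.

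Extend $q$ to $[-B-1,-B)$ by the constant that makes $\int q=0$. For $|t|\le B$,
$$\int q(u)\phi'(t-u)\,du=\int q(u)\big(\phi'(t-u)-\phi'(0)\big)\,du=I(t),$$
because the second integrand vanishes for $u\le t$. ∎

**Lemma A.3.** *Let $\phi$ have a kink, and let $f$ have size $(M,\Lambda)$ with $M,\Lambda\ge1$. There is $c$ with $\|c\|_2\le(M\Lambda/\epsilon)^C$ and $|f-f_c|\le\epsilon$ on $\mathbb B$.*

*Proof.* Consider a summand $f_j$ and put $\omega=\sqrt{2\lambda_j}$. For standard Gaussian $w$, the pair $(\cos\omega\langle w,x\rangle,\sin\omega\langle w,x\rangle)$ is a feature map for $k_{\lambda_j}$. Hence
$$f_j(x)=\mathbb E\big[c_1(w)\cos\omega\langle w,x\rangle+c_2(w)\sin\omega\langle w,x\rangle\big],\qquad\|c_1\|_2,\|c_2\|_2\le\|f_j\|_{\lambda_j}.$$
Take $q_1,q_2$ from Lemma A.2 for the cosine and the sine, and let $p$ be the standard normal density. Let $c(w,b)$ be the sum over $j$ of
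$$\big(c_1(w)q_1(-b)+c_2(w)q_2(-b)\big)/p(b).$$
Then $\|c\|_2\le CM\Lambda^{r/2}e^{CB+B^2/2}$.

In $f_c(x)$, the integral over $b$ reproduces the cosine and sine exactly when $|\langle w,x\rangle|\le B$. Otherwise it is at most $C\Lambda^{r/2}e^{CB}$ in absolute value. For $x\in\mathbb B$ the latter event has probability at most $2e^{-B^2/2}$. By Cauchy–Schwarz,
$$|f(x)-f_c(x)|\le CM\Lambda^{r/2}e^{CB-B^2/4}.$$
Take $B$ to be a large constant multiple of $\sqrt{\log(M\Lambda/\epsilon)}$. ∎

## B Polynomial Margin for Classification

### B.1 A cutoff for a union of balls

**Lemma B.1.** *Let $g:\mathbb R^d\to[0,1]$ be measurable, $\lambda>0$ and $\sigma^2=1/(2\lambda)$. Put $\bar g(x)=\mathbb E\,g(x+\sigma Z)$ with $Z\sim\mathcal N(0,I_d)$. Then $\|\bar g\,k_\lambda(\cdot,z)\|_\lambda\le1$ for every $z$.*

*Proof.* Put $h=(x-z)/\sigma$ and $\Psi(x)=e^{\langle Z,h\rangle-|h|^2}\in L^2$. Then $\mathbb E\,\Psi(x)\Psi(x')=e^{-|h-h'|^2/2}=k_\lambda(x,x')$. Shifting the Gaussian density gives
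$$\bar g(x)\,k_\lambda(x,z)=\mathbb E[g(z+\sigma Z)\,\Psi(x)].$$
The claim follows from Fact A.1. ∎

**Lemma B.2.** *Let $\mathcal Z\subset\mathbb R^d$ have at most $Q$ points, where $Q\ge1$. Let $\Delta>0$ and $\xi\in(0,1/2]$. There is $W:\mathbb R^d\to[0,1]$ of size $\big((Q/\xi)^C,\ C\Delta^{-2}\log(Q/\xi)\big)$ such that*
$$W(x)\le\xi\ \text{ if }\operatorname{dist}(x,\mathcal Z)\le\Delta/4,\qquad W(x)\ge\tfrac12\ \text{ if }\operatorname{dist}(x,\mathcal Z)\ge2\Delta.$$

*Proof.* If $\mathcal Z$ is empty, take $W=1$. Otherwise let $N=\lceil64\log((Q+1)/\xi)\rceil$ and
$$P(u)=\sum_{k=N}^{2N}\binom{2N}ku^k(1-u)^{2N-k}=u^N\tilde P(u).$$
The polynomial $\tilde P$ has degree at most $N$, and its coefficients have absolute sum at most $9^N$. For $u\in[0,1]$, $P(u)$ is a binomial tail. So $P(u)\le2u$ by Markov's inequality, and $P(u)\ge1-e^{-N/4}$ for $u\ge3/4$ by Hoeffding's inequality.

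Put $G_z(x)=e^{-|x-z|^2/\Delta^2}$ and $\sigma^2=\Delta^2/(2N)$. Let $\pi_z(x)$ be the probability that $z$ is the point of $\mathcal Z$ nearest to $x+\sigma Z$. Then $\sum_z\pi_z=1$. Define
$$W=1-\sum_{z\in\mathcal Z}\pi_zP(G_z)=\sum_{z\in\mathcal Z}\pi_z\big(1-P(G_z)\big)\in[0,1].$$
By Lemma B.1, $\pi_zG_z^N$ has size $(1,N/\Delta^2)$. So $W$ has size $(1+Q9^N,\ 2N/\Delta^2)$, as required.

If $\operatorname{dist}(x,\mathcal Z)\ge2\Delta$, then every $P(G_z(x))$ is at most $2e^{-4}$, and $W(x)\ge1/2$.

Now let $|x-z_0|\le\Delta/4$ with $z_0\in\mathcal Z$. The points $z$ with $|x-z|\le\Delta/2$ have $G_z(x)\ge e^{-1/4}>3/4$. Together they contribute at most $e^{-N/4}$ to the second expression for $W$. For any other $z$, the point $x$ lies on the $z_0$ side of the bisector of $z$ and $z_0$, at distance
$$\frac{|x-z|^2-|x-z_0|^2}{2|z-z_0|}\ge\frac{|x-z|-|x-z_0|}2\ge\frac\Delta8.$$
Hence $\pi_z(x)\le e^{-\Delta^2/(128\sigma^2)}=e^{-N/64}$. Altogether $W(x)\le(Q+1)e^{-N/64}\le\xi$. ∎

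### B.2 Proof of Theorem 4.1

By Lemma A.3, it suffices to find $f$ with both size parameters at most $(n/\gamma)^C$ and $y_if\ge2$ on every $B_i$. If all labels agree, a constant works. Otherwise let $i$ range over the positive points and $j$ over the negative points. Put
$$\alpha_i=|x-x_i|^2-\frac{\delta^2}4,\quad\beta_j=|x-x_j|^2-\frac{\delta^2}4,\quad z_{ij}=\frac{x_i+x_j}2,\quad e_{ij}=\frac{|x_i-x_j|^2-\delta^2}2\ge0.$$
Then
$$\alpha_i+\beta_j=2|x-z_{ij}|^2+e_{ij},\qquad\beta_j-\alpha_i=2\langle x_i-x_j,\,x-z_{ij}\rangle.\tag{6}$$
Let $\alpha=\min_i\alpha_i$, $\beta=\min_j\beta_j$ and $S=\alpha+\beta$. On $\mathbb B$ we have $0\le S\le8$.

Exchanging the classes will only change the sign of our function. So it is enough to consider a point $x$ in a positive set $B_i$. For such a point,
$$\alpha\le\rho^2-\delta^2/4\le-\gamma/4.$$

**One scale.** For $h\in(0,1]$ put $\lambda=(\log n)/h$ and
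$$g_h=\sum_{i,j}(\beta_j-\alpha_i)\,e^{-\lambda(\alpha_i+\beta_j)}.$$
By (5) and (6), each term has norm at most $2/\sqrt\lambda\le3$ in $\mathcal H_{2\lambda}$. So $g_h$ has size $(3n^2,2\lambda)$.

Write $g_h=A(\bar\beta-\bar\alpha)$, where $A=\sum_{i,j}e^{-\lambda(\alpha_i+\beta_j)}$. Here $\bar\alpha$ and $\bar\beta$ are the averages of the $\alpha_i$ and $\beta_j$ with weights proportional to $e^{-\lambda\alpha_i}$ and $e^{-\lambda\beta_j}$. Clearly $\bar\beta\ge\beta$. The first set of weights has entropy
$$\lambda\bar\alpha+\log\sum_ie^{-\lambda\alpha_i}\le\log n,$$
so $\bar\alpha\le\alpha+h$. Since $\beta-\alpha=S-2\alpha\ge S+\gamma/2$, we get
$$g_h\ge A\,(S+\gamma/2-h),\qquad n^{-S/h}\le A\le n^2.\tag{7}$$

**Switching a scale off.** Apply Lemma B.2 to $\mathcal Z=\{z_{ij}:e_{ij}\le h\}$, with $Q=n^2$, $\Delta^2=8h$ and $\xi$ chosen below. Call the result $W_h$.

If $S<h$, then by (6) some point of $\mathcal Z$ is within $\sqrt{h/2}=\Delta/4$ of $x$. If $S\ge65h$, all points of $\mathcal Z$ are at distance at least $\sqrt{32h}=2\Delta$. Thus
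$$W_h\le\xi\ \text{ if }S<h,\qquad W_h\ge\tfrac12\ \text{ if }S\ge65h.\tag{8}$$

**All scales.** Let $h_t=2^t\gamma/4$, and let $K$ be the largest $t$ with $h_t\le1$. Put
$$\mu=\frac{\gamma}{4n^{130}},\qquad\xi=\frac\mu{2n^2(K+1)},\qquad g=g_{h_0}+\sum_{t=1}^KW_{h_t}g_{h_t}.$$
By (7), $g_{h_0}>0$. For $t\ge1$, (7) and (8) show that the $t$-th term is nonnegative if $S\ge h_t$, and at least $-n^2\xi$ otherwise. So the negative terms total at least $-\mu/2$.

Some term is at least $\mu$. If $S<130h_0$, this is $g_{h_0}$, by (7). Otherwise $65h_t\le S<130h_t$ for some $t\ge1$, and $t\le K$ because $S\le8$. That term is at least $\frac12\cdot n^{-130}\cdot\frac\gamma2=\mu$.

Hence $g\ge\mu/2$. The function $f=4g/\mu$ has margin 2 and size $\big((n/\gamma)^C,\ C\gamma^{-1}\log(n/\gamma)\big)$. ∎

## C Convergence for Two-Layer Networks

**Lemma C.1.** *Let $D,G\ge1$ and $\epsilon'\in(0,1]$. Suppose that, for all $x\in\mathbb B$ and $|v|,|v'|\le5D$,*
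$$|\nabla F(x;v)|\le G,\qquad|F(x;v')-F(x;v)-\langle\nabla F(x;v),v'-v\rangle|\le\epsilon'.\tag{9}$$
*Suppose also that $|v^*|\le D$ and $\ell(F(x;v^*),y_i)\le\epsilon'$ on every $B_i$. Take $\eta=\epsilon'/G^2$ and $T=\lceil G^2D^2/\epsilon'^2\rceil$. Then $\frac1T\sum_{t<T}\mathcal L_t(v_t)\le3\epsilon'$ for every adversary.*

*Proof.* Suppose $|v_t|\le5D$. Since $\ell$ is convex and 1-Lipschitz, (9) gives $\langle\nabla\mathcal L_t(v_t),v_t-v^*\rangle\ge\mathcal L_t(v_t)-2\epsilon'$. Hence
$$|v_{t+1}-v^*|^2\le|v_t-v^*|^2-2\eta\mathcal L_t(v_t)+5\eta\epsilon'.$$
We have $T\eta\epsilon'\le2D^2$. By induction, $|v_t-v^*|^2\le11D^2$, and so $|v_t|\le5D$, for all $t\le T$. Summing the inequality bounds the average loss by $D^2/(2\eta T)+5\epsilon'/2\le3\epsilon'$. ∎

**Lemma C.2.** *Let $R\ge1$ and $\|c\|_2\le R$, and suppose $\ell(f_c(x),y_i)\le\epsilon$ on every $B_i$. If $m\ge(dR/(\epsilon\kappa))^C$, then with probability at least $1-\kappa$ network (1) satisfies the hypotheses of Lemma C.1 with $G=C$, $D=2R/\sqrt\kappa$ and $\epsilon'=2\epsilon$.*

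*Proof.* Let $z_k$ be the $k$-th preactivation. Since $\nabla_{v_k}F=m^{-1/2}a_k\phi'(z_k)\tilde x$, we have $|\nabla F|\le C$. Let $v_k^*$ be $m^{-1/2}a_kc(\theta^0_k)$ times the unit vector of the bias coordinate. Then $\mathbb E|v^*|^2\le R^2$ and
$$\langle\nabla F(x;0),v^*\rangle=\frac1m\sum_kc(\theta^0_k)\,\phi'(\langle\theta^0_k,\tilde x\rangle).$$

Let $H$ range over the closed halfspaces of $\mathbb R^{d+1}$ and the whole space. For any $c'\in L^2$, symmetrization, Sauer's lemma and the sub-Gaussian maximal inequality give
$$\mathbb E\sup_H\Big|\frac1m\sum_k(c'\mathbf 1_H)(\theta^0_k)-\mathbb E[c'\mathbf 1_H]\Big|\le C\|c'\|_2\sqrt{\frac{d\log m}m}.$$
Being right-continuous and of bounded variation, $\phi'$ is a constant plus an integral of steps $\mathbf 1[\,\cdot\ge u]$ against a finite signed measure. Also, the contraction inequality gives $\mathbb E\sup_x|F(x;0)|\le Cs\sqrt{d/m}$.

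Put $\xi=C\kappa^{-1}\sqrt{d\log m/m}$. By Markov's inequality, with probability at least $1-\kappa$ we have $|v^*|\le D$ and, for all $x\in\mathbb B$ and $u>0$,
$$|F(x;0)|\le s\xi,\qquad|\langle\nabla F(x;0),v^*\rangle-f_c(x)|\le R\xi,\qquad\tfrac1m\#\{k:|z^0_k|\le u\}\le u+\xi.$$

Take $|v|,|v'|\le5D$, with preactivations $z_k,z'_k$. We may assume $D\le s$. The root mean squares of $z_k-z^0_k$ and of $z'_k-z^0_k$ are at most $CD/s$. Call $k$ *crossing* if $0$ lies in the closed interval between $z_k$ and $z'_k$. Then
$$|\phi(z'_k)-\phi(z_k)-\phi'(z_k)(z'_k-z_k)|\le C|z'_k-z_k|^2+C|z'_k-z_k|\,\mathbf 1[k\text{ crossing}].$$
For a crossing $k$, either $|z^0_k|\le u$, or one of $z_k,z'_k$ differs from $z^0_k$ by more than $u$. With $u=(D/s)^{2/3}$, the fraction of crossing indices is therefore at most $Cu+\xi$. By Cauchy–Schwarz, the error in (9) is at most
$$E:=CD\big((D/s)^{1/3}+\sqrt\xi\big).$$
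It follows that $|F(x;v^*)-f_c(x)|\le s\xi+R\xi+E$. Since $s=m^{1/6}$, this is at most $\epsilon$ at the stated width. ∎

*Proof of Theorem 4.2.* Multiply the function $c$ of Theorem 4.1 by $6/\epsilon$. Apply Lemma C.2 with $\epsilon/6$ in place of $\epsilon$, and then Lemma C.1. ∎

## D Convergence for Deep Networks

We use the following result, stated for fixed $L$. Let $\Sigma^0(x,x')=\langle\tilde x,\tilde x'\rangle/2$. For a centered Gaussian process $u$ with covariance $\Sigma^{l-1}$, define
$$\Sigma^l(x,x')=2\,\mathbb E[\phi(u_x)\phi(u_{x'})],\qquad\dot\Sigma^l(x,x')=2\Pr[u_x\ge0,\ u_{x'}\ge0].$$
Let $\Theta=\sum_{l=1}^{L+1}\Sigma^{l-1}\prod_{l'=l}^L\dot\Sigma^{l'}$.

**Fact D.1 (Arora et al., 2019, Theorem 3.1).** Fix $x,x'\in\mathbb B$. If $m\ge C\zeta^{-4}\log(C/\kappa)$, then with probability at least $1-\kappa$ network (4) satisfies $|\langle\nabla F(x;0),\nabla F(x';0)\rangle-\Theta(x,x')|\le C\zeta$.

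*Proof of Theorem 4.3.* We verify the hypotheses of Lemma C.1.

**A separator for $\Theta$.** The kernels $\Sigma^0-\frac12$ and $\dot\Sigma^l-\frac12$ are positive semidefinite, the latter being twice a covariance. By the Schur product theorem,
$$\Theta\succeq2^{1-L}\,\mathbb E\big[\phi'(\langle\theta,\tilde x\rangle)\,\phi'(\langle\theta,\tilde x'\rangle)\big].$$
So the function $f_c$ of Theorem 4.1 has norm at most $R=(n/\gamma)^C$ in the Hilbert space of $\Theta$.

Let $\Psi$ be the canonical feature map of $\Theta$, which is bounded. The closed convex hull of $\{y_i\Psi(x):i\in[n],\,x\in B_i\}$ is at distance at least $1/R$ from the origin. Its nearest point to the origin has inner product at least $R^{-2}$ with every element of the hull. Approximating that point by a finite convex combination gives $p_j\in\mathbb B$ and $\nu_j\in\mathbb R$ with $\sum_j|\nu_j|\le1$ and
$$y_i\sum_j\nu_j\Theta(p_j,x)\ge\frac1{2R^2}\qquad\text{on every }B_i.\tag{10}$$

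**Initialization.** Let $\mathcal M$ be an $m^{-1/2}$-net of $\mathbb B$ with at most $(3\sqrt m)^d$ points. Define
$$E^l=\operatorname{diag}\phi'(z^l),\qquad\beta^L=a,\qquad\beta^{l-1}=\sqrt{2/m}\,(W^l)^TE^l\beta^l.$$
The blocks of $\nabla F$ are $\sqrt{2/m}\,E^l\beta^l(g^{l-1})^T$ and $g^L$. With probability $1-C/m$, the following hold at initialization, for all layers and all points of $\mathcal M$:

1. $\|W^l\|\le3\sqrt m$ and $|a|\le3\sqrt m$.
2. $|g^l|\ge|g^{l-1}|/2$, and at most $Cm^{2/3}$ coordinates of $z^l$ lie in $[-m^{-1/3},m^{-1/3}]$.
3. $\|\beta^l\|_\infty$ and $|F|$ are at most $C\sqrt{d\log m}$.
4. Fact D.1 holds for all pairs, with $\zeta=C(d\log m/m)^{1/4}$.

Item 1 is standard. For item 2, the coordinates of $z^l$ are independent $\mathcal N(0,|g^{l-1}|^2)$ given the earlier layers, so each point fails with probability $e^{-\Omega(m^{2/3})}$. For item 3, given matrices satisfying item 1, each quantity is a centered Gaussian of bounded variance. Union bounds give items 2–4.

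**Stability of the gradient.** We argue as in Allen-Zhu et al. (2019). Let $1\le D\le\sqrt m/5$ and put $\xi=Dm^{-1/6}\sqrt{d\log m}$. Take $x\in\mathbb B$ and $|v|\le5D$. Let the subscript $0$ mark values at initialization and at a nearest net point $x_0$.

Forward induction with item 1 gives $|z^l-z^l_0|\le CD$ and $|g^l-g^l_0|\le CD/\sqrt m$. By item 2, $E^l$ and $E^l_0$ differ in at most $CD^2m^{2/3}$ entries. By item 3, $|(E^l-E^l_0)\beta^l_0|\le C\xi\sqrt m$. Backward induction then gives $|E^l\beta^l-E^l_0\beta^l_0|\le C\xi\sqrt m$. Hence
$$|\nabla F(x;v)-\nabla F(x_0;0)|\le C\xi,\qquad|\nabla F(x;v)|\le C.\tag{11}$$
The forward bound at $v=0$ and $D=1$ also gives $|F(x;0)|\le C\sqrt{d\log m}$.

Along a segment in $v$, all preactivations are piecewise polynomial, so the chain rule holds almost everywhere. By (11), the error in (9) is at most $C\xi D$.

For any fixed pair $x,x'$, Fact D.1 and items 1–4 hold together with positive probability. With (11), this yields the deterministic bound $|\Theta(x,x')-\Theta(x_0,x'_0)|\le C\xi$. So, whenever items 1–4 hold, the empirical kernel is within $C\xi$ of $\Theta$ on all of $\mathbb B\times\mathbb B$.

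**The comparator.** Put
$$A=CR^2\big(1/\epsilon+\sqrt{d\log m}\big),\qquad v^*=A\sum_j\nu_j\nabla F(p_j;0),$$
and take $D=CA\ge|v^*|$. By (10), on every $B_i$,
$$y_iF(x;v^*)\ge A\Big(\frac1{2R^2}-C\xi\Big)-C\sqrt{d\log m}-C\xi D.$$
At the stated width, $C\xi D\le\epsilon/3$ and the right side is at least $3/\epsilon$. Lemma C.1 with $\epsilon'=\epsilon/3$ completes the proof. ∎

## E Upper Bound for Regression

**Fact E.1 (cf. Diakonikolas et al., 2010).** Let $t_0\in[-1,1]$ and $a,\zeta\in(0,1/2]$. There is a polynomial $P:[-1,1]\to[0,1]$ of degree $N=O(a^{-1}\log(1/\zeta))$ with $P(t)\ge1-\zeta$ for $t\ge t_0+a$, and $P(t)\le\zeta$ for $t\le t_0-a$. Its coefficients have absolute sum at most $C^N$.

To obtain $P$, approximate a ramp to constant accuracy by Jackson's theorem and compose with a binomial tail. The coefficient bound follows from the Chebyshev expansion.

*Proof of Theorem 4.4.*

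**Two balls.** For $i\ne j$ put
$$a=\frac{|x_i-x_j|}2,\qquad\omega=\frac{x_i-x_j}{2a},\qquad u=\frac1a\Big(x-\frac{x_i+x_j}2\Big),$$
and define
$$\psi_{ij}(x)=\frac13\sum_{t=0}^{\lceil\log_2(4/\tau)\rceil}\frac{\langle\omega,u\rangle}{2^t\sqrt\tau}\exp\Big(-\frac{|u|^2}{2^t\tau}\Big).$$
By (5), the $t$-th summand has norm at most $2^{-(t+1)/2}$. So $\psi_{ij}$ has size $(1,4/(\delta^2\tau))$, and $|\psi_{ij}|\le1$.

On $B_i$ we have $|u-\omega|\le1-\tau$. Hence $|u|\le2$ and $2\langle\omega,u\rangle\ge|u|^2+\tau$, so all summands are positive. The least $t\ge0$ with $2^t\tau\ge|u|^2$ satisfies $2^t\tau\le4\langle\omega,u\rangle$, so that summand is at least $\sqrt\tau/(4e)$. Thus $\psi_{ij}\ge\sqrt\tau/33$ on $B_i$. By symmetry, $\psi_{ij}\le-\sqrt\tau/33$ on $B_j$.

Composing with Fact E.1 gives $h_{ij}:\mathbb R^d\to[0,1]$ with $h_{ij}\ge1-\epsilon$ on $B_i$ and $h_{ij}\le\epsilon$ on $B_j$. Its size is $\big(\epsilon^{-C/\sqrt\tau},\ C\delta^{-2}\tau^{-3/2}\log(1/\epsilon)\big)$.

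**All balls.** Apply Fact E.1 to $e^{-|x-x_j|^2/\delta^2}$. This gives $\chi_j:\mathbb R^d\to[0,1]$ of size $\big((n/\epsilon)^C,\ C\delta^{-2}\log(n/\epsilon)\big)$ with
$$\chi_j\ge1-\epsilon\ \text{ if }|x-x_j|^2\le\delta^2/4,\qquad\chi_j\le\epsilon/n^2\ \text{ if }|x-x_j|^2\ge3\delta^2/8.$$
Define
$$f=\sum_jy_j\chi_j\Big(1-\sum_{l\ne j}\chi_lh_{lj}\Big).$$

Let $x\in B_i$, and let $x_j$ be the nearest data point other than $x_i$. For any third index $l$,
$$|x-x_i|^2+|x-x_j|^2+|x-x_l|^2\ge\tfrac13\big(|x_i-x_j|^2+|x_j-x_l|^2+|x_l-x_i|^2\big)\ge\delta^2.$$
Hence $|x-x_l|^2\ge3\delta^2/8$. The terms of $f$ that involve a third index therefore total at most $\epsilon$ in absolute value. The remaining part is
$$y_i\chi_i(1-\chi_jh_{ji})+y_j\chi_j(1-\chi_ih_{ij}),$$
which is within $4\epsilon$ of $y_i$.

So $|f-y_i|\le5\epsilon$ on $B_i$, and both size parameters of $f$ are at most $(n/\delta)^C\epsilon^{-C/\sqrt\tau}$. Rescale $\epsilon$ by a constant and apply Lemmas A.3, C.2 and C.1. ∎

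## F Lower Bound for Regression

We test against correlated points of the cube, as O'Donnell, Wu and Zhou (2014) do for locality-sensitive hashing.

*Proof of Theorem 4.5.* Suppose that every $e\in\{\pm d^{-1/2}\}^d$ admits a fitting $w_e$ with $\|w_e\|\le R_0$. Put $\beta=\sqrt{1-(1-\tau)^2}$, so that $\tau\le\beta^2\le2\tau$. For a unit vector $u$, the point $\frac\delta2\beta u$ is within $\rho$ of $\pm\frac\delta2e$ exactly when $\pm\langle e,u\rangle\ge\beta$.

Let $e,u$ be uniform on $\{\pm d^{-1/2}\}^d$, with independent coordinate pairs of correlation $t$. Define
$$h(t)=\mathbb E\,\big\langle w_e,\Psi(\tfrac\delta2\beta u)\big\rangle=\sum_{S\subset[d]}t^{|S|}\,\langle\hat w(S),\hat\Psi(S)\rangle,$$
where the hats denote Fourier–Walsh coefficients in $e$ and in $u$. By Cauchy–Schwarz and Parseval, this real polynomial satisfies $|h|\le R_0$ on the complex unit disk.

Let $a=2\beta$. For $a\le|t|\le1$, Hoeffding's inequality and the bound on $d$ give
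$$|h(t)-\operatorname{sgn}t|\le\epsilon+(R_0+1)\exp(-d\tau/2)\le2\epsilon.$$
So $H=h^2-1$ satisfies $|H|\le6\epsilon$ on the slits $\pm[a,1]$, and $|H|\le R_0^2+1$ on the unit circle. Moreover $h$ has a zero $t_0\in(-a,a)$, and $|H(t_0)|=1$.

Let $V(z)=\operatorname{Re}\big(z^2+2\sqrt{a^2-z^2}\big)$, with the principal square root. This function is harmonic in the slit disk, continuous on its closure, and nonnegative on the slits. The identity $(\operatorname{Re}\sqrt\zeta)^2=(|\zeta|+\operatorname{Re}\zeta)/2$ shows that $\operatorname{Re}\sqrt{a^2-z^2}\ge|\operatorname{Im}z|$. On the unit circle, therefore,
$$V\ge1-2|\operatorname{Im}z|^2+2|\operatorname{Im}z|\ge1.$$
Since $\log|H|$ is subharmonic, the maximum principle gives
$$0=\log|H(t_0)|\le\log(6\epsilon)+V(t_0)\log\frac{R_0^2+1}{6\epsilon}.$$
We have $V(t_0)\le3a\le9\sqrt\tau$. Using $\sqrt\tau\le1/18$ and $6\epsilon\le\sqrt\epsilon$, we obtain
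$$\log(R_0^2+1)\ge\Big(\frac1{9\sqrt\tau}-1\Big)\log\frac1{6\epsilon}\ge\frac{\log(1/\epsilon)}{36\sqrt\tau}=4\log R_0.$$
But $R_0^4\ge\epsilon^{-1/2}\ge6$, so $R_0^2+1<R_0^4$. This is a contradiction. ∎

**Corollary F.1.** *Take $\tau,\epsilon,d$ as in Theorem 4.5, and fix any unit vector $e$ and the data $(\pm\frac\delta2e,\pm1)$. Let $D\ge1$ and $m\ge(dD/(\epsilon\kappa))^C$. For network (1), the probability that some $|v|\le D$ satisfies $|F(x;v)-y_i|\le\epsilon/2$ on both sets $B_i$ is at most $\kappa+CD^2/R_0^2$.*

*Proof.* By the estimates in the proof of Lemma C.2, outside an event of probability $\kappa$ such a $v$ satisfies $|\langle\nabla F(x;0),v\rangle-y_i|\le\epsilon$ on both sets. Let $\mathcal E$ be the event that some $|v|\le D$ has this last property. Its probability $p$ does not depend on $e$, by rotation invariance. Suppose $p>0$.

Regard $\Psi(x)=\nabla F(x;0)$ as an element of $L^2$ of the initialization, where it has norm at most $C$. On $\mathcal E$ choose the solution $v$ of least norm, and put $w=v\mathbf 1_{\mathcal E}/p$. Then $w$ fits both sets within $\epsilon$, and $\|w\|\le D/\sqrt p$. This works for every $e$, so Theorem 4.5 gives $CD/\sqrt p\ge R_0$. ∎
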